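\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\cqfd{\hfill$\Box$}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\centerline{\bf THE OPTIMAL REMAINDER IN THE EXPONENTIAL}
\centerline{\bf REGRESSION MODEL FOR WEIBULL TAIL-DISTRIBUTIONS}

\vskip4ex
\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\bf Abstract.} {\it We determine how closely the $k=o(n)$ upper normalized log-spacings of a Weibull tail sample of size $n$ can be uniformly approximated by independent random variables. Suppose that the bias function is given up to a slowly decreasing error, of size $\delta$ at the threshold, and that $k\delta^2\to\infty$. The smallest worst-case remainder is then equivalent to $\delta\log(k\delta^2)$. An exponential regression model attains this value, and we construct a distribution for which no independent variables do better, however they are coupled with the sample. The uniform approximation stated by Diebolt, Gardes, Girard and Guillou turns out to hold for all distributions satisfying their second-order condition, with rate function $b$, if and only if $\sqrt k\,b(\log(n/k))$ is bounded. The same is true of the limit law of their bias-reduced estimator, which was stated only outside this range. For Gamma and Gaussian tails, we find the exact range of the approximation among sequences with $\log k=o(\log n)$.}

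\vskip6ex

\section{Introduction}\label{sec.intro}

Consider $n$ independent observations from a distribution function $F$, arranged in increasing order as $X_{1,n}\le\dots\le X_{n,n}$. We assume that $F$ is a Weibull tail-distribution with coefficient $\theta>0$:
\begin{equation}\label{model}
1-F(x)=\exp(-H(x)),\qquad H^{-1}(x)=x^\theta\ell(x),
\end{equation}
where $H^{-1}$ is the generalized inverse of $H$ and $\ell$ is slowly varying at infinity. Inference on $\theta$ uses the $k+1$ largest observations, where $k=k_n$ is an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. We write
$$L=L_n=\log(n/k),\qquad t_j=\log(n/j),\qquad Z_j=j\,t_j\big(\log X_{n-j+1,n}-\log X_{n-j,n}\big)$$
for $1\le j\le k$. The bias of the estimators is governed by a second-order condition. Throughout, $\rho<0$ and $b$ is a function of constant sign near infinity such that $|b|$ is regularly varying with index $\rho$. We put $b_n=b(L)$.

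\medskip
\noindent{\bf Assumption $(R_\ell(b,\rho))$} {\it For every $A>1$, with $K_\rho(\lambda)=\int_1^\lambda t^{\rho-1}dt$,
$$\sup_{1<\lambda\le A}\left|\frac{\log(\ell(\lambda x)/\ell(x))}{b(x)K_\rho(\lambda)}-1\right|\longrightarrow0\quad\mbox{as }x\to\infty.$$}

Diebolt, Gardes, Girard and Guillou \cite{DGGG} work under this assumption together with $x|b(x)|\to\infty$. Their Theorem~1 (we follow the arXiv version) states that, if $\log k/\log n\to0$, then
\begin{equation}\label{ERM}
\max_{1\le j\le k}\Big|Z_j-\big(\theta+b_n(t_j/L)^{\rho}\big)f_j\Big|=o_\PP(b_n)
\end{equation}
for some independent standard exponential variables $f_1,\dots,f_k$. Their Corollary~1 states the same for the canonical model, in which the exponent $\rho$ is replaced by $-1$. Regressing $Z_j$ on $x_j=L/t_j$ gives the bias-reduced estimator
$$\widehat\theta_n=\overline Z-\overline x\,\frac{\sum_{j=1}^k(x_j-\overline x)Z_j}{\sum_{j=1}^k(x_j-\overline x)^2},$$
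where bars denote averages over $1\le j\le k$. Their Theorem~3 states that
\begin{equation}\label{CLT}
\frac{\sqrt k}{L}\big(\widehat\theta_n-\theta\big)\stackrel{d}{\longrightarrow}{\cal N}(0,\theta^2)
\end{equation}
when $\sqrt k\,b_n/L\to\Lambda\in{\mathbb R}$, with the additional requirements $\sqrt k/L\to\infty$ and $\log^2k/L\to0$ if $\Lambda=0$. These statements are applied to extreme quantiles in \cite{DGGG2}.

We ask how small the remainder in (\ref{ERM}) can be made. The argument of \cite{DGGG} takes the $f_j$ from R\'enyi's representation and yields a remainder $f_j\,o_\PP(b_n)$. Since $\max_jf_j$ is of order $\log k$, this does not prove (\ref{ERM}). It does not disprove it either, because the $f_j$ may be constructed differently. One could also hope to gain by changing the regression function or the law of the errors. We therefore look for a lower bound valid for all independent variables and all couplings, and for a coupling that attains it.

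Both are given in Section~\ref{sec.main}, with the exact constant. Under $(R_\ell(b,\rho))$, the best remainder that can be guaranteed is
$$o_\PP\big(b_n\log(2+kb_n^2)\big).$$
In Section~\ref{sec.usual}, we compute the optimal remainder of the canonical model for a family of smooth distributions. It shows that (\ref{ERM}) fails in part of its stated range even for Gamma and Gaussian tails. Section~\ref{sec.est} deals with $\widehat\theta_n$. Each of (\ref{ERM}) and (\ref{CLT}) holds for all distributions satisfying $(R_\ell(b,\rho))$ if and only if $\sqrt k\,b_n$ is bounded. Concluding remarks are in Section~\ref{sec.conc} and the proofs are gathered in Section~\ref{sec.proofs}.

Exponential regression models were introduced for Pareto-type tails in \cite{BDGM,FH}, and their remainder is bounded from above in \cite{BDGS}. A recent representation of finitely many tail index estimators by a quantile coupling is given in \cite{Zhou}. Approximations of upper order statistics in total variation are studied in \cite{Reiss,FM}. They correspond to a remainder equal to zero, and do not measure the remainder once the two laws become singular. For Weibull tails, see \cite{Girard,HCG} for other estimators, \cite{BBW} for efficiency bounds, and \cite{ALP} for difficulties with the choice of $k$ and with the mean squared error of bias-reduced estimators. We know of no earlier lower bound on the size of the remainder that covers all couplings.

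Some of our tools are classical. Bounding couplings by means of tests is the easy half of Strassen's duality \cite{Strassen}, and is used in a similar way in adversarial classification \cite{BCM}. The truncation in our coupling is in the spirit of Huber's least favorable pairs \cite{Huber}, and products of Hellinger affinities go back to Kakutani \cite{Kak}.

\section{Optimal remainder in the exponential regression model}\label{sec.main}

When $\log\ell$ is locally Lipschitz near infinity, we call $\eps(x)=x\ell'(x)/\ell(x)$ the bias function. Conversely, any measurable function $\eps$ tending to zero is, near infinity, the bias function of a distribution satisfying (\ref{model}). It suffices to set $\eps=0$ below a large $x_0$ and $\ell(x)=\exp\int_{x_0}^x\eps(t)\,dt/t$.

Observe that $(R_\ell(b,\rho))$ holds if and only if a version of $\eps$ satisfies $\eps\sim b$. Indeed, the assumption gives $|\log\ell(\lambda x)-\log\ell(x)|\le2|b(x)|(\lambda-1)$ for large $x$ and $1\le\lambda\le2$. Thus $\log\ell$ is locally Lipschitz, and letting $\lambda\downarrow1$ gives $\eps\sim b$. The converse follows from $\log(\ell(\lambda x)/\ell(x))=\int_1^\lambda\eps(xt)\,dt/t$ and the uniform convergence theorem for regularly varying functions.

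Fix a continuously differentiable function $\bar b\sim b$ with $x\bar b'(x)/\bar b(x)\to\rho$, see \cite[Theorem~1.8.2]{BGT}. An {\it envelope} is a positive nonincreasing function $\delta$, defined near infinity, such that $\delta(x)\to0$ and $\delta(x+1)\sim\delta(x)$. Let ${\cal C}(\delta)$ be the class of distributions (\ref{model}), with the given $\theta$, for which
$$|\eps(x)-\bar b(x)|\le\delta(x)\quad\mbox{for all large }x.$$
If $\delta=o(|b|)$, all of them satisfy $(R_\ell(b,\rho))$. We put $\delta_n=\delta(L)$.

The least favorable member of this class is explicit. Let $\chi$ be the function of period one equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. Define $F^*$ by the bias function
\begin{equation}\label{star}
\eps^*(x)=\bar b(x)+\delta(x)\,\chi\Big(\frac{2^px}{\delta(i)}\Big)\quad\mbox{for }x\in I_{i,p}:=\Big(i+\frac1{p+1},\,i+\frac1p\Big],
\end{equation}
where $i$ runs over the large integers and $p$ over the positive integers.

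For a random vector $W=(W_1,\dots,W_k)$, whose law may depend on $n$ and on $F$, and for $r\ge0$, let
$$\pi_n(W,r)=\sup\PP\Big(\max_{1\le j\le k}|Z_j-W_j|\le r\Big),$$
the supremum being taken over all couplings of $Z=(Z_1,\dots,Z_k)$ and $W$. From now on, $f_1,\dots,f_k$ always denote independent standard exponential variables. Here is our main result.

\begin{theorem}\label{thmain}
Let $\delta$ be an envelope, $0<\gamma<1$, and $k$ any intermediate sequence such that $k\delta_n^2\to\infty$. Put $r_n=\delta_n\log(k\delta_n^2)$.
\begin{itemize}
\item[(i)] For every $F\in{\cal C}(\delta)$, the vector $W_j=(\theta+\bar b(t_j))f_j$ satisfies $\pi_n(W,(1+\gamma)r_n)\to1$.
\item[(ii)] For $F=F^*$, we have $\sup_W\pi_n(W,(1-\gamma)r_n)\to0$, where the supremum is over all vectors with independent components.
\end{itemize}
Both statements also hold for the relative error, that is, with $|\log(Z_j/W_j)|$ in place of $|Z_j-W_j|$, positive $W_j$, and $r_n=\delta_n/\theta$.
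\end{theorem}

\noindent Note that $F^*$ does not depend on the sequence $k$. The theorem rests on two lemmas, one for each bound.

\begin{lemma}\label{lemup}
Suppose that (\ref{model}) holds with $\eps(x)\to0$ and that $k$ is intermediate. Let $g_n$ be continuously differentiable functions and $d_n\to0$ be such that, uniformly in $x\ge L-1$,
$$g_n(x)\to0,\qquad xg_n'(x)=O(1),\qquad|\eps(x)-g_n(x)|\le d_n.$$
If $M_n\ge0$ and $kd_n^2e^{-M_n}\to0$, there is a coupling under which, with probability tending to one,
$$\big|Z_j-(\theta+g_n(t_j))f_j\big|\le(1+o(1))\,d_n\min(M_n,f_j)\quad\mbox{for all }j\le k,$$
where the $o(1)$-term is deterministic and does not depend on $j$.
\end{lemma}

\begin{lemma}\label{lemlow}
Under the assumptions of Theorem~\ref{thmain}, let $F=F^*$ and
$$\mu_j=\theta+\bar b(t_j),\qquad M=(1-\gamma)\log(k\delta_n^2),\qquad r=(1-\gamma)\delta_nM.$$
For each $n$, let $W$ have independent components and be coupled with $Z$ in any way. Then, with probability tending to one, there is an index $j\le k$ such that either
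$$W_j\le\mu_jM\ \mbox{ and }\ Z_j\ge\mu_jM+r,\qquad\mbox{or}\qquad W_j>\mu_jM\ \mbox{ and }\ Z_j\le\mu_jM-r.$$
\end{lemma}

The value of $r_n$ can be explained as follows. Changing the mean of a spacing by $\delta_n$ moves its quantile of order $1-e^{-M}$ by $\delta_nM$. About $ke^{-M}$ spacings exceed this quantile, so a relative change $\delta_n$ in their frequency is visible as long as $ke^{-M}\delta_n^2\to\infty$. Under $F^*$, the sign of the change depends on the random position of the threshold within a period of $\chi$. Independent variables cannot reproduce this common fluctuation.

We now return to the assumption of \cite{DGGG}.

\begin{theorem}\label{thR}
Let $k$ be an intermediate sequence.
\begin{itemize}
\item[(i)] Under (\ref{model}) and $(R_\ell(b,\rho))$, there is a coupling such that
$$\max_{1\le j\le k}\Big|Z_j-\big(\theta+b_n(t_j/L)^{\rho}\big)f_j\Big|=o_\PP\big(b_n\log(2+kb_n^2)\big).$$
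If $kb_n^2$ is bounded, the left-hand side can be made equal to zero with probability tending to one.
\item[(ii)] Suppose that $kb_n^2\to\infty$ and let $\eta_n\to0$ be any positive sequence. There is a distribution satisfying (\ref{model}) and $(R_\ell(b,\rho))$ for which
$$\sup_W\pi_n\big(W,\eta_n|b_n|\log(kb_n^2)\big)\longrightarrow0,$$
the supremum being over all vectors with independent components.
\end{itemize}
\end{theorem}

\noindent Neither $x|b(x)|\to\infty$ nor $\log k/\log n\to0$ is required. Part (i) establishes (\ref{ERM}) in the range where \cite{DGGG} uses it to prove the asymptotic normality of $\overline Z$, so that result is unaffected.

\section{The canonical model for some usual distributions}\label{sec.usual}

The bias function (\ref{star}) oscillates rapidly. We now show that (\ref{ERM}) is also limited for regular distributions.

\medskip
\noindent{\bf Assumption $(S)$} {\it The function $\psi(x)=x\eps(x)$ is continuously differentiable near infinity. Its derivative tends to zero and is ultimately of constant sign, and $|\psi'|$ is regularly varying.}
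\medskip

This assumption is checked in the appendix for the distributions of Table~\ref{tab}. For a deterministic sequence $c_n\to0$, consider the canonical model
$$W^c_j=(\theta+c_nL/t_j)f_j,\qquad1\le j\le k.$$
Leaving $c_n$ free covers every possible choice of the rate function $b$. We say that $r_n$ is the {\it optimal remainder} of $W$ if $\pi_n(W,Ar_n)$ tends to one for all $A>1$ and to zero for all $0<A<1$.

\begin{theorem}\label{thcan}
Suppose that (\ref{model}) and $(S)$ hold and that $\log k/\log n\to0$. Put $\kappa_n=|\psi'(L)|/L$ and assume that $T_n:=\log(k\kappa_n^2)\to\infty$. Let $v^*=3-2\sqrt2$.
\begin{itemize}
\item[(i)] For $c_n=\eps(L)$, the optimal remainder of $W^c$ is $\kappa_nT_n^2/4$.
\item[(ii)] For $c_n=\eps(L)+v^*T_n\psi'(L)/L$, it is $v^*\kappa_nT_n^2$.
\item[(iii)] For every $c_n\to0$ and every $0<A<v^*$, we have $\pi_n(W^c,A\kappa_nT_n^2)\to0$.
\end{itemize}
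\end{theorem}

\noindent The proof uses a two-sided bound on the best coupling of two exponential regression models.

\begin{lemma}\label{lemcrit}
Let $U$ and $W$ be vectors of independent exponential variables with respective means $\nu_j$ and $\mu_j$ in $[\theta/2,2\theta]$. For $r\ge0$, put
$$d_j=|\nu_j-\mu_j|,\qquad S(r)=\sum_{j:\,d_j>0}d_j^2\,e^{-r/d_j}.$$
There are positive constants $c$ and $C$, depending only on $\theta$, such that
$$1-C\sqrt{S(r)}\ \le\ \sup\PP\Big(\max_j|U_j-W_j|\le r\Big)\ \le\ e^{-cS(r)},$$
where the supremum is over all couplings.
\end{lemma}

\begin{corollary}\label{corusual}
Let $F$ be one of the distributions of Table~\ref{tab}, and let $k\to\infty$ with $\log k/\log n\to0$. There exist a sequence $c_n\to0$ and a coupling such that $\max_j|Z_j-W_j^c|=o_\PP(b_n)$ if and only if the condition in the last column holds. In that case one can take $c_n=\eps(L)$.
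\end{corollary}

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Distribution & $b(x)$ & $\psi'(x)\sim$ & Condition on $\log^2k$\\
\hline
Gamma, shape $\alpha\ne1$ & $(1-\alpha)\frac{\log x}{x}$ & $\frac{1-\alpha}{x}$ & $o(\log n\,\log\log n)$\\
$|{\cal N}|(0,\sigma^2)$ & $\frac{\log x}{4x}$ & $\frac1{4x}$ & $o(\log n\,\log\log n)$\\
${\cal D}(\alpha,\beta)$ & $-\beta x^{-\beta}$ & $-\beta(1-\beta)x^{-\beta}$ & $o(\log n)$\\
\hline
\end{tabular}
\end{center}
\caption{Range of validity of the canonical model with remainder $o_\PP(b_n)$. The class ${\cal D}$ of \cite{DGGG} is recalled in the appendix.}
\label{tab}
\end{table}

Since $\rho=-1$ in the first two rows, (\ref{ERM}) itself fails for these distributions when, for instance, $k=\lfloor\exp((\log n)^{2/3})\rfloor$. This is so for every rate function and every construction of the $f_j$.

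\section{Consequences for the bias-reduced estimator of $\theta$}\label{sec.est}

Write $\widehat\theta_n=k^{-1}\sum_{j=1}^kw_jZ_j$. The weights $w_j$ are of order $L$, so a remainder $o_\PP(b_n)$ in the model only gives a remainder $o_\PP(Lb_n)$ in the estimator. The next theorem shows that this loss does occur.

\begin{theorem}\label{thLS}
Suppose that (\ref{model}) holds, that $\eps$ is locally Lipschitz near infinity, and that $\eps$ and $\eps'$ tend to zero. For every intermediate sequence,
$$\frac{\sqrt k}{L}\big(\widehat\theta_n-\theta-B_n\big)\stackrel{d}{\longrightarrow}{\cal N}(0,\theta^2),\qquad\mbox{where }B_n=\frac1k\sum_{j=1}^kw_j\eps(t_j).$$
\begin{itemize}
\item[(i)] Under $(S)$, we have $B_n\sim\psi'(L)$.
\item[(ii)] If $\eps(x)=\bar b(x)+\delta(x)\sin(x+\tau)$, where $\tau\in{\mathbb R}$ and $\delta$ is a locally Lipschitz envelope with $\delta'\to0$, then
$$B_n=-\tfrac12L\delta_n\big(\sin(L+\tau)+o(1)\big)+O(b_n).$$
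\end{itemize}
\end{theorem}

For ${\cal D}(\alpha,\beta)$ and $\sqrt k\,b_n/L\to\Lambda$, the limit in (\ref{CLT}) is therefore ${\cal N}((1-\beta)\Lambda,\theta^2)$. A bias of this kind, due to a wrong value of $\rho$, is familiar for Pareto-type tails, see for instance \cite{Zhou}. Part (ii) describes a larger effect, which is present even when $\rho=-1$. Together with Theorem~\ref{thR}, it identifies a common threshold.

\begin{corollary}\label{corthr}
Fix $\theta$, $b$, $\rho$ and an intermediate sequence $k$. Let ${\cal F}$ be the set of distributions satisfying (\ref{model}) and $(R_\ell(b,\rho))$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sqrt k\,b_n$ is bounded;
\item[(b)] for every $F\in{\cal F}$, (\ref{ERM}) holds under some coupling;
\item[(c)] for every $F\in{\cal F}$, there are vectors $W$ with independent components and couplings such that $\max_j|Z_j-W_j|=O_\PP(b_n)$;
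\item[(d)] for every $F\in{\cal F}$, (\ref{CLT}) holds.
\end{itemize}
Moreover, if $x|b(x)|\to\infty$, then, whether or not (a) holds, there is $F\in{\cal F}$ for which $|\widehat\theta_n|\to\infty$ in probability along a subsequence.
\end{corollary}

\noindent The hypotheses of \cite[Theorem~3]{DGGG} imply $\sqrt k\,|b_n|\to\infty$. That theorem thus has a counterexample for each intermediate sequence that it allows.

\section{Concluding remarks}\label{sec.conc}

Over the classes ${\cal C}(\delta)$, when $k\delta_n^2\to\infty$, the exponential regression model is an asymptotically minimax uniform approximation of the log-spacings by independent variables. Its failure to reach $o_\PP(b_n)$ beyond $\sqrt k\,b_n=O(1)$ therefore cannot be repaired by further regression terms or by another error distribution. One must either weaken the conclusion, for instance to a relative error, or assume more than $(R_\ell(b,\rho))$. For the least-squares estimator, a condition on the derivative of the bias function such as $(S)$ is enough. The resulting bias is $\psi'(L)$, which for Gamma and Gaussian tails is smaller than $b_n$ by the factor $\log L$ only.

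The results of Section~\ref{sec.est} concern $\widehat\theta_n$ and are not risk bounds for arbitrary estimators. We have not determined the limit of $\pi_n$ when $k\delta_n^2$ tends to a positive constant. It would also be natural to study Pareto-type tails, where the relevant envelopes decrease exponentially and the condition $\delta(x+1)\sim\delta(x)$ fails.

\section{Proofs of our results}\label{sec.proofs}

Below, $n$ is large, and $c$, $C$ are positive constants that do not depend on $n$ or $j$. All the arguments apply along subsequences.

\subsection{Preliminary lemmas}

Let $e_1,\dots,e_n$ be independent standard exponential variables and $E_j=\sum_{l=j}^ne_l/l$. By R\'enyi's representation, we may take $X_{n-j+1,n}=H^{-1}(E_j)$. By the gluing lemma, any coupling of $Z$ with another vector can be realized on a space that also carries the $e_l$. Put $\Delta_j=|E_j-t_j|$.

\begin{lemma}\label{lemE}
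For every $q>0$, $\EE\Delta_j^q\le C_qj^{-q/2}$ for $1\le j\le n$. In particular, $\max_j\Delta_j=O_\PP(1)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lemE}.} We have $0\le\EE E_j-t_j\le1/j$ and $\sum_{l\ge j}l^{-2}\le2/j$. Since $\log\EE e^{s(e_l-1)}\le s^2$ for $|s|\le1/2$, it follows that $\EE\exp(\sqrt j\,\Delta_j/2)\le2e$. This gives the moment bounds, and $\sum_j\EE\Delta_j^4\le C$ gives the last claim.\cqfd

\medskip
The event $G=\{E_{k+1}\ge L-1\}$ thus has probability tending to one. The derivative of $\log H^{-1}(x)$ is $(\theta+\eps(x))/x$, so that on $G$
\begin{equation}\label{Zint}
Z_j=\int_0^{e_j}\frac{t_j}{y_j(s)}\big(\theta+\eps(y_j(s))\big)\,ds,\qquad y_j(s)=E_{j+1}+\frac sj.
\end{equation}

The next lemma is a form of the standard expression of relative entropy through hazard rates. Let $\phi(u)=u-1-\log u$, and note that $\phi(u)\le(u-1)^2/u$.

\begin{lemma}\label{lemKL}
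For $j\le k$, let $a_j(s)$ be a measurable function of $s\ge0$ and $(e_{j+1},\dots,e_n)$, locally bounded away from zero and infinity in $s$. Put $V_j=\int_0^{e_j}a_j(s)\,ds$. For any constants $\mu_j>0$, one can construct the $f_j$ on an extended space so that
$$\PP\big(V_j\ne\mu_jf_j\mbox{ for some }j\le k\big)^2\le\frac12\sum_{j=1}^k\EE\,\phi\big(a_j(e_j)/\mu_j\big).$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lemKL}.} We may assume that the right-hand side is finite. Given $(e_{j+1},\dots,e_n)$, the density of $V_j$ at the point $\int_0^sa_j$ is $e^{-s}/a_j(s)$. By Fubini's theorem, $V_j$ and $a_j(e_j)$ have the same conditional mean. Hence the expected Kullback--Leibler divergence of this conditional law from the law of $\mu_jf_j$ is
$$\EE\big[-e_j-\log a_j(e_j)+\log\mu_j+V_j/\mu_j\big]=\EE\,\phi\big(a_j(e_j)/\mu_j\big).$$
By convexity, conditioning only on $(V_{j+1},\dots,V_k)$ does not increase it. We conclude by the chain rule, Pinsker's inequality and a maximal coupling.\cqfd

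\medskip
Let $u_j=\log(k/j)$, so that $t_j=L+u_j$.

\begin{lemma}\label{lemw}
Let $k$ be intermediate. Then $\sum_jw_j=k$, $\sum_jw_jx_j=0$ and, uniformly in $j$,
\begin{equation}\label{wexp}
w_j/L=u_j-1+o(1+u_j^2).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] If $h_n$ converges locally uniformly on $[0,\infty)$ to a continuous function $h$, and the $|h_n|$ are bounded by a fixed polynomial, then
$$\frac1{kL}\sum_{j=1}^kw_jh_n(u_j)\longrightarrow\int_0^\infty(u-1)h(u)e^{-u}du.$$
\item[(ii)] If $g(x)$ is $\bar b(x)$ or $b_n(x/L)^\rho$, then $k^{-1}\sum_jw_jg(t_j)=O(b_n)$.
\item[(iii)] If $\max_j|\mu_j-\theta|\to0$, then $(L\sqrt k)^{-1}\sum_jw_j\mu_j(f_j-1)\stackrel{d}{\longrightarrow}{\cal N}(0,\theta^2)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lemw}.} The two identities hold for any least-squares intercept. For continuous $h$ of polynomial growth, the Riemann sums $k^{-1}\sum_jh(u_j)$ tend to $\int_0^\infty h(u)e^{-u}du$. Put $z_j=L(1-x_j)=u_j/(1+u_j/L)$. Since $0\le u_j-z_j\le u_j^2/L$, the empirical mean $\overline z$ and variance $s_z^2$ of the $z_j$ tend to one, and so does $\overline x$. Now $w_j=1+L\overline x(z_j-\overline z)/s_z^2$, which gives (\ref{wexp}) and then (i). For (ii), use $\sum_jw_j=k$, (\ref{wexp}) and $|g(t_j)-g(L)|\le C|b_n|u_j/L$. Finally, $\sum_jw_j^2\sim kL^2$ and $\sum_jw_j^4=O(kL^4)$, so (iii) follows from Lyapounov's theorem.\cqfd

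\begin{lemma}\label{lemenv}
Let $k$ be intermediate and $\eta_n\to0$ be positive. There is a locally Lipschitz envelope $\delta$ such that $\delta=o(|b|)$, $\delta'\to0$ and $\delta_n\ge\eta_n|b_n|$ for large $n$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lemenv}.} Let $\eta(x)=\sup_n\eta_n\min(1,L_n/x)$. This function is nonincreasing and tends to zero, while $x\eta(x)$ is nondecreasing. It is therefore locally Lipschitz, with $|\eta'(x)|\le\eta(x)/x$. Since $\eta(L_n)\ge\eta_n$, the function $\delta=2\eta|\bar b|$ is suitable.\cqfd

\subsection{Proof of Lemma \ref{lemup}}

Write $g,d,M$ for $g_n,d_n,M_n$, and put $\mu_j=\theta+g(t_j)$. We modify the integrand of (\ref{Zint}) for $s\le M$ only. On $G$, let
$$a_j(s)=\frac{t_j}{y_j(s)}\Big(\theta+g(y_j(s))\ind\{s\le M\}+\eps(y_j(s))\ind\{s>M\}\Big),$$
and outside $G$ let $a_j(s)=\mu_j$. As $G$ depends only on $(e_{k+1},\dots,e_n)$, Lemma~\ref{lemKL} applies. On $G$,
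\begin{equation}\label{ZV}
|Z_j-V_j|\le d\int_0^{\min(e_j,M)}\frac{t_j}{y_j(s)}\,ds\le d\min\Big(\frac{Mt_j}{E_{j+1}},\ \frac{V_j}{\theta-\sup|g|}\Big),
\end{equation}
and $\max_{j\le k}t_j/E_{j+1}=1+O_\PP(1/L)$ by Lemma~\ref{lemE}.

We now bound the entropy. Note that $y_j(e_j)=E_j$. On $G$ we have $E_j\ge1$, hence $\min(E_j,t_j)\ge t_j/(1+\Delta_j)$. Using $xg'(x)=O(1)$, we obtain
$$\Big|\frac{a_j(e_j)}{\mu_j}-1\Big|\le C\frac{\Delta_j(1+\Delta_j)}{t_j}+Cd\,\ind\{e_j>M\},\qquad\frac{\mu_j}{a_j(e_j)}\le C\Big(1+\frac{\Delta_j}{t_j}\Big).$$
If $\Delta_j\le t_j$, the second bound is a constant. If $\Delta_j>t_j$, the term containing $d$ in the first bound is dominated by the other term. In both cases,
$$\phi\big(a_j(e_j)/\mu_j\big)\le C\,\Delta_j^2(1+\Delta_j)^3/t_j^2+Cd^2\ind\{e_j>M\}.$$
By Lemma~\ref{lemE} and comparison with $\int_0^kdx/(x\log^2(n/x))=1/L$,
$$\sum_{j=1}^k\EE\,\phi\big(a_j(e_j)/\mu_j\big)\le C\sum_{j=1}^k\frac1{jt_j^2}+Ckd^2e^{-M}\le\frac CL+Ckd^2e^{-M}\longrightarrow0.$$
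Thus $V_j=\mu_jf_j$ for all $j\le k$ with probability tending to one, and (\ref{ZV}) gives the result.\cqfd

\subsection{Proof of Lemma \ref{lemlow}}

Put $R=k\delta_n^2$ and $h=\log R$, so that $h\to\infty$ and $h\le\log k$. We write $\asymp$ for quantities of the same order.

\medskip
\noindent{\it Step 1: a block of spacings governed by one random phase.} Let
$$i=\lceil L\rceil,\qquad p=\lceil\log_2(h\sqrt R)\rceil,\qquad\omega=2^p/\delta(i).$$
Since $\delta(x)\sim\delta_n$ uniformly on $[L,L+2]$, we have $\omega\asymp h\sqrt k$. The length of $I_{i,p}$ is of order $h^{-2}$. Let $x^*$ be its midpoint and set
$$J=\lfloor ne^{-x^*}\rfloor,\qquad m=\lfloor k/h^3\rfloor,\qquad{\cal J}=\{J-m+1,\dots,J\},\qquad\Phi=\omega E_{J+1}.$$
As $L\le x^*\le L+2$, we have $J\le k$ and $J\asymp k$. For $j\in{\cal J}$, let $s_j=\sum_{l=j+1}^J1/l$. By Kolmogorov's inequality,
$$\max_{j\in{\cal J}}|E_{j+1}-E_{J+1}-s_j|=O_\PP(\sqrt m/k)=O_\PP(k^{-1/2}h^{-3/2}).$$
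In the rest of this step, all estimates are uniform in $j\in{\cal J}$ and $0\le s\le M+1$. Since $\omega s/j=O(h^2/\sqrt k)\to0$, the last display gives
\begin{equation}\label{phase}
\omega y_j(s)=\Phi+\omega s_j+o_\PP(1).
\end{equation}
Next, $t_j=t_{J+1}+s_j+O(1/k)$, so Lemma~\ref{lemE} yields $y_j(s)-t_j=O_\PP(k^{-1/2})=o_\PP(\delta_n)$. Also $t_j-x^*=O(h^{-3})$. With probability tending to one, all the $y_j(s)$ therefore lie in $I_{i,p}$, and the integrand of (\ref{Zint}) equals
\begin{equation}\label{integrand}
\mu_j+\delta_n\big(\chi(\omega y_j(s))+o_\PP(1)\big).
\end{equation}

\noindent{\it Step 2: equidistribution.} For a nonzero integer $\nu$, the characteristic function of $\Phi$ at $2\pi\nu$ has modulus at most
$$\prod_{l=J+1}^{2J}\Big(1+\frac{4\pi^2\nu^2\omega^2}{l^2}\Big)^{-1/2}\le\Big(1+\frac{\omega^2}{J^2}\Big)^{-J/2}\le\Big(1+\frac{\omega^2}{2J}\Big)^{-1}\longrightarrow0.$$
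Hence $\Phi$ modulo one converges in law to the uniform distribution on ${\mathbb R}/{\mathbb Z}$. The convergence of probabilities is uniform over arcs, because the limit has no atoms.

Fix an integer $N\ge6$ and split ${\mathbb R}/{\mathbb Z}$ into $N$ arcs of length $1/N$, with centers $z_1,\dots,z_N$. The successive gaps between the points $\omega s_j$, $j\in{\cal J}$, are uniformly equivalent to $\omega/J\to0$. Their sum is of order $\sqrt k/h^2\to\infty$. Each arc therefore contains $\omega s_j$ modulo one for $(1+o(1))m/N$ indices $j$.

\medskip
\noindent{\it Step 3: counting exceedances.} Call $j$ {\it low} if $\PP(W_j>\mu_jM)\le e^{-M}$, and {\it high} otherwise. Among the indices that fall in the $a$-th arc, choose a set ${\cal J}_a$ of at least $m/(4N)$ elements which are all low or all high. Put $\sigma_a=-1$ in the first case and $\sigma_a=1$ in the second. These objects are deterministic. With $\lambda=|{\cal J}_a|e^{-M}$, we have
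$$\lambda\delta_n^2\ge cR^\gamma/(Nh^3)\longrightarrow\infty.$$

Suppose that $\sigma_a=-1$. The number of $j\in{\cal J}_a$ with $W_j>\mu_jM$ has mean and variance at most $\lambda$, by independence. The number of $j\in{\cal J}_a$ with $e_j>M-\delta_n$ has mean $\lambda e^{\delta_n}\ge\lambda(1+\delta_n)$ and variance at most $2\lambda$. Compare each count with $\lambda(1+\delta_n/2)$ by Chebyshev's inequality. Whatever their joint law, the second exceeds the first with probability $1-O(1/(\lambda\delta_n^2))$, and then
\begin{equation}\label{low}
W_j\le\mu_jM\ \mbox{ and }\ e_j>M-\delta_n\quad\mbox{for some }j\in{\cal J}_a.
\end{equation}

Suppose that $\sigma_a=1$. The first count now stochastically dominates a binomial variable with parameters $|{\cal J}_a|$ and $e^{-M}$. The number of $j\in{\cal J}_a$ with $e_j>M+\delta_n$ is binomial with mean at most $\lambda(1-\delta_n/2)$. Comparing both with $\lambda(1-\delta_n/4)$ shows that, with probability $1-O(1/(\lambda\delta_n^2))$,
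\begin{equation}\label{high}
W_j>\mu_jM\ \mbox{ and }\ e_j\le M+\delta_n\quad\mbox{for some }j\in{\cal J}_a.
\end{equation}

Let $\Omega_n$ be the event on which the following all hold: $G$; the relations (\ref{phase}) and (\ref{integrand}), with $o_\PP(1)$-terms at most $1/(2N)$ and $\gamma/2$ in absolute value; and, for every $a$, the relevant statement (\ref{low}) or (\ref{high}). Then $\PP(\Omega_n)\to1$.

\medskip
\noindent{\it Step 4: a wrong sign gives the conclusion.} Suppose that $\Omega_n$ occurs and that, for some $a$, $\chi$ equals $-\sigma_a$ on the whole closed arc with center $\Phi+z_a$ and radius $1/N$. By (\ref{phase}), $\chi(\omega y_j(s))=-\sigma_a$ for all $j\in{\cal J}_a$ and $s\le M+1$. Recall that the integrand of (\ref{Zint}) is positive and that $M\to\infty$. If $\sigma_a=-1$, the index given by (\ref{low}) satisfies
$$Z_j\ge(M-\delta_n)\big(\mu_j+(1-\gamma/2)\delta_n\big)\ge\mu_jM+r.$$
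If $\sigma_a=1$, the index given by (\ref{high}) satisfies
$$Z_j\le(M+\delta_n)\big(\mu_j-(1-\gamma/2)\delta_n\big)\le\mu_jM-r.$$
In both cases the conclusion of the lemma holds.

\medskip
\noindent{\it Step 5: few phases give no wrong sign.} On $\Omega_n$, the conclusion can thus fail only if $\Phi$ belongs modulo one to the deterministic set
$${\cal T}_n=\big\{z:\mbox{ for every $a$, $\chi$ takes the value $\sigma_a$ within distance $1/N$ of }z+z_a\big\}.$$
Suppose that $z$ and $z+t$ both belong to ${\cal T}_n$, with $3/N<t\le1/2$. Choose $a$ such that $z+z_a\in[1/2-2/N,1/2-1/N)$ modulo one. The arc of radius $1/N$ around $z+z_a$ lies in $[0,1/2)$, so $\sigma_a=1$. The arc of the same radius around $z+t+z_a$ lies in $(1/2,1)$, so $\sigma_a=-1$, a contradiction.

Hence ${\cal T}_n$ is contained in an arc of length $6/N$. By Step~2, the probability of failure has upper limit at most $6/N$. Since $N$ is arbitrary, the lemma follows.\cqfd

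\subsection{Proofs of Theorems \ref{thmain} and \ref{thR}}

For Theorem~\ref{thmain}(i), apply Lemma~\ref{lemup} with $g_n=\bar b$, $d_n=\delta(L-1)\sim\delta_n$ and $M_n=(1+\gamma/2)\log(k\delta_n^2)$. The bound involving $M_n$ gives the absolute error, and the bound involving $f_j$ gives the relative error.

For (ii), the index provided by Lemma~\ref{lemlow} satisfies
$$|Z_j-W_j|\ge(1-\gamma)^2\delta_n\log(k\delta_n^2)$$
and, if $W_j>0$,
$$|\log(Z_j/W_j)|\ge\log\big(1+(1-\gamma)\delta_n/\mu_j\big).$$
Here $\mu_j\to\theta$ uniformly, while $\gamma$ and the sequences of vectors and couplings are arbitrary. This proves Theorem~\ref{thmain}.

For Theorem~\ref{thR}(i), take $g_n(x)=b_n(x/L)^\rho$. Since $\rho<0$, the convergence $\eps(\lambda L)/b_n\to\lambda^\rho$ is uniform in $\lambda\ge1/2$, see \cite[Theorem~1.5.2]{BGT}. Lemma~\ref{lemup} thus applies with $d_n=o(|b_n|)$ and $M_n=\log(2+kb_n^2)$. If $kb_n^2$ is bounded, then $kd_n^2\to0$ and we can take $M_n=0$.

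For (ii), we may increase $\eta_n$ and assume that $\eta_n^2\ge1/\log(kb_n^2)$. Lemma~\ref{lemenv} gives an envelope $\delta=o(|b|)$ with $\delta_n\ge3\eta_n|b_n|$. Then $\log(k\delta_n^2)\ge(1+o(1))\log(kb_n^2)$. The corresponding $F^*$ satisfies $(R_\ell(b,\rho))$, and we conclude by Theorem~\ref{thmain}(ii) with $\gamma=1/2$.\cqfd

\subsection{Proof of Lemma \ref{lemcrit}}

Indices with $d_j=0$ can be discarded. For the first inequality, write $U_j=\nu_je_j$ and apply Lemma~\ref{lemKL} with $a_j(s)=\mu_j$ for $s\le r/d_j$ and $a_j(s)=\nu_j$ otherwise. Then $|U_j-V_j|\le r$ and
$$\sum_j\EE\,\phi\big(a_j(e_j)/\mu_j\big)=\sum_je^{-r/d_j}\phi(\nu_j/\mu_j)\le CS(r).$$

For the second inequality, let $\lambda_j=\min(\mu_j,\nu_j)$ and $q_j=\lambda_j(1+r/d_j)$. Of the two variables $U_j$ and $W_j$, the one with the smaller mean exceeds $q_j$ with probability $p_j=e^{-1-r/d_j}$. The other exceeds $q_j+r$ with probability
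$$p_j'=p_j\exp\big(d_j/(\lambda_j+d_j)\big)>p_j.$$
Define
$$(\xi_j,\xi_j')=\begin{cases}(\ind\{U_j>q_j+r\},\ \ind\{W_j>q_j\})&\mbox{if }\nu_j>\mu_j,\\ (\ind\{U_j\le q_j\},\ \ind\{W_j\le q_j+r\})&\mbox{if }\nu_j<\mu_j.\end{cases}$$
The laws $P$ and $P'$ of $\xi$ and $\xi'$ are products of Bernoulli laws, and $\EE\xi_j>\EE\xi_j'$. The ratio $D=dP/dP'$ is therefore increasing in each coordinate. If $\max_j|U_j-W_j|\le r$, then $\xi_j\le\xi_j'$ for all $j$, so $D(\xi)\le D(\xi')$. Under any coupling, the probability of this event is at most
$$P(D\le1)+P'(D>1)=\sum_x\min(P(x),P'(x))\le\sum_x\sqrt{P(x)P'(x)}.$$
The last sum is a product of Hellinger affinities, and is at most $\exp\big(-\frac12\sum_j(\sqrt{p_j'}-\sqrt{p_j})^2\big)$. It remains to note that $(\sqrt{p_j'}-\sqrt{p_j})^2\ge p_jd_j^2/(16\theta^2)$.\cqfd

\subsection{Proofs of Theorem \ref{thcan} and Corollary \ref{corusual}}

Write $\kappa,T$ for $\kappa_n,T_n$. Under $(S)$, both $\eps(x)=\psi(x)/x$ and $x\eps'(x)=\psi'(x)-\eps(x)$ tend to zero. By Lemma~\ref{lemup} with $g_n=\eps$ and $d_n=0$, replacing $Z$ with independent exponential variables of means $\nu_j=\theta+\eps(t_j)$ changes $\pi_n$ by $o(1)$. We apply Lemma~\ref{lemcrit} with $\mu_j=\theta+c_nL/t_j$. It then suffices to decide whether $S(r)$ tends to zero or to infinity.

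Define $v_n$ by $c_nL=\psi(L)+v_nT\psi'(L)$. Since $t_j/L\to1$ uniformly and $|\psi'|$ is regularly varying,
\begin{equation}\label{dj}
d_j=\frac{|\psi(t_j)-c_nL|}{t_j}=(1+o(1))\,\kappa\,\big|(1+o(1))u_j-v_nT\big|
\end{equation}
uniformly in $j$. Let $r=A\kappa T^2$, and note that $d^2e^{-r/d}$ increases with $d$.

\medskip
\noindent{\it Lower bounds.} Let $0\le s<1$ and $a>0$ be such that $|s-v_n|\ge a$. As $k\ge e^T$, at least $ke^{-sT}/2$ indices satisfy $sT\le u_j\le sT+1$. For these indices, (\ref{dj}) gives $d_j\ge(a+o(1))\kappa T$. Using $k\kappa^2=e^T$, we get
$$S(r)\ge\exp\big\{T\big(1-s-A/a+o(1)\big)\big\},$$
which tends to infinity if $A<a(1-s)$.

When $v_n=0$, take $s=a=1/2$, so that $a(1-s)=1/4$. For an arbitrary $c_n$, take $(s,a)=(0,v^*)$ for those $n$ with $v_n\ge v^*$, and $(s,a)=((1+v^*)/2,(1-v^*)/2)$ for the others. In both cases $a(1-s)=v^*$, because $(1-v^*)^2=4v^*$. This proves (iii) and the lower bounds in (i) and (ii).

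\medskip
\noindent{\it Upper bounds.} Let $v_n=v\in\{0,v^*\}$. The maximum of $(1-s)|s-v|$ over $[0,1]$ is $1/4$ for $v=0$ and $v^*$ for $v=v^*$. Let $A$ exceed this maximum. For a small enough $\gamma\in(0,1)$, the function $h(s)=|s-v|+\gamma(1+s)$ satisfies $(1-s)h(s)<A$ on $[0,1]$. The continuous function $s-1+A/h(s)$ is then positive on $[0,\infty)$ and equivalent to $s$ at infinity. It is therefore at least $c(1+s)$.

By (\ref{dj}), $d_j\le\kappa Th(u_j/T)$. Since $\kappa^2=e^{T-u_j}/j$ and $h(s)\le2(1+s)$,
$$S(r)\le4\sum_{j=1}^k\frac{(T+u_j)^2}{j}\,e^{-c(T+u_j)}\le Ce^{-cT/2}\sum_{j=1}^k\frac1j\Big(\frac jk\Big)^{c/2}\longrightarrow0.$$
This proves Theorem~\ref{thcan}.

\medskip
We turn to the corollary. In each row of Table~\ref{tab}, the condition is equivalent to $\kappa\log^2k=o(|b_n|)$. For $c_n=\eps(L)$, we have $d_j\le2\kappa\log k$, whether or not $T\to\infty$. Hence $S(2\kappa\log^2k)\le4\kappa^2\log^2k\to0$, and the condition is sufficient.

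If it fails, then $\kappa\log^2k\ge c|b_n|$ along a subsequence. There $\log k\ge c\sqrt L$ and $\log\kappa=O(\log L)$, so $T\sim\log k\to\infty$. Theorem~\ref{thcan}(iii) then excludes a remainder $o_\PP(b_n)$.\cqfd

\subsection{Proofs of Theorem \ref{thLS} and Corollary \ref{corthr}}

Let $\nu_j=\theta+\eps(t_j)$. For $0\le s\le e_j$, we have $|y_j(s)-t_j|\le\Delta_j+e_j/j$. As $\eps'\to0$ and $L\to\infty$, (\ref{Zint}) gives on $G$
$$|Z_j-\nu_je_j|\le o(1)\,e_j(\Delta_j+e_j/j),$$
where the $o(1)$-term is deterministic and uniform in $j$. By Lemma~\ref{lemE}, the Cauchy--Schwarz inequality and (\ref{wexp}),
$$\EE\,\Big|\frac{\ind_G}{k}\sum_{j=1}^kw_j(Z_j-\nu_je_j)\Big|\le o(1)\,\frac Lk\sum_{j=1}^k\frac{1+u_j^2}{\sqrt j}=o\Big(\frac L{\sqrt k}\Big).$$
The limit law now follows from $\sum_jw_j=k$ and Lemma~\ref{lemw}(iii).

Under $(S)$, the identity $\sum_jw_j/t_j=0$ gives
$$\frac{B_n}{\psi'(L)}=\frac1{kL}\sum_{j=1}^kw_jh_n(u_j),\qquad h_n(u)=\frac L{L+u}\cdot\frac{\psi(L+u)-\psi(L)}{\psi'(L)}.$$
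Here $h_n(u)\to u$ locally uniformly, and Potter's bounds \cite[Theorem~1.5.6]{BGT} give $|h_n(u)|\le Cu(1+u)$. By Lemma~\ref{lemw}(i), the limit is $\int_0^\infty u(u-1)e^{-u}du=1$. This proves (i).

In (ii), the contribution of $\bar b$ is $O(b_n)$ by Lemma~\ref{lemw}(ii). For the other term, expand $\sin(L+\tau+u)$ and apply Lemma~\ref{lemw}(i) to $\delta(L+u)\cos(u)/\delta_n$ and $\delta(L+u)\sin(u)/\delta_n$. The result follows from
$$\int_0^\infty(u-1)e^{-u}\cos u\,du=-\frac12,\qquad\int_0^\infty(u-1)e^{-u}\sin u\,du=0.$$

We turn to the corollary. Theorem~\ref{thR}(i) shows that (a) implies (b), and (b) implies (c). Under (a), we may moreover assume that $Z_j=(\theta+b_n(t_j/L)^\rho)f_j$ for all $j\le k$, with probability tending to one. Then (d) follows from Lemma~\ref{lemw}(ii) and (iii), since $\sqrt k\,b_n/L\to0$.

Suppose that (a) fails, and restrict attention to a subsequence along which $kb_n^2\to\infty$. Theorem~\ref{thR}(ii) with $\eta_n=(\log(kb_n^2))^{-1/2}$ shows that (c) fails. Next, apply Lemma~\ref{lemenv} with $\eta_n=(kb_n^2)^{-1/4}+L^{-1/2}$. The resulting envelope satisfies $\sqrt k\,\delta_n\to\infty$ and $b_n=o(L\delta_n)$. For $\tau=0$ or $\tau=\pi/2$, we have $|\sin(L+\tau)|\ge1/2$ along a further subsequence. The distribution of Theorem~\ref{thLS}(ii) belongs to ${\cal F}$, and along this subsequence $\sqrt k\,|B_n|/L\to\infty$. Thus (d) fails.

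Finally, suppose that $x|b(x)|\to\infty$. The same construction with $\eta_n=(L|b_n|)^{-1/2}$ gives $F\in{\cal F}$ such that $|B_n|\to\infty$ along a subsequence. Write $\widehat\theta_n=\theta+B_n+(L/\sqrt k)Y_n$, where $Y_n$ is asymptotically ${\cal N}(0,\theta^2)$. We may assume that $L/\sqrt k$ is bounded or tends to infinity along the subsequence. In the first case, $|\widehat\theta_n|\to\infty$ in probability because $\widehat\theta_n-B_n$ is tight. In the second, for fixed $A$, the event $\{|\widehat\theta_n|\le A\}$ confines $Y_n$ to a deterministic interval whose length tends to zero. Its probability therefore tends to zero.\cqfd

\section*{Appendix}

We check Assumption $(S)$ and the entries of Table~\ref{tab}. The bias function does not depend on the scale parameter.

For the Gamma distribution with shape $\alpha\ne1$ and unit scale, $\theta=1$. Let $y=H^{-1}(x)$. Then $dy/dx=Q(y)$, where
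$$Q(y)=\frac{1-F(y)}{F'(y)}=\int_0^\infty(1+s/y)^{\alpha-1}e^{-s}ds.$$
We have $Q(y)=1+O(1/y)$, $Q'(y)\sim(1-\alpha)/y^2$ and $x=y+(1-\alpha)\log y+O(1)$. Therefore
$$\eps(x)=\frac{xQ(y)}y-1\sim(1-\alpha)\frac{\log x}x,\qquad\psi'(x)=\frac{x^2Q(y)Q'(y)}y-\eps(x)^2\sim\frac{1-\alpha}x.$$

The absolute value of a centered Gaussian variable is a multiple of the square root of a Gamma variable with shape $1/2$. Taking the square root divides both $\theta$ and $\eps$ by two, which gives the second row.

The distribution ${\cal D}(\alpha,\beta)$ is defined in \cite{DGGG} by $H^{-1}(x)=x^{1/\alpha}(1+x^{-\beta})$, with $\alpha>0$, $0<\beta<1$ and $\alpha\beta\le1$. In this case,
$$\eps(x)=-\frac\beta{1+x^\beta},\qquad\psi'(x)=-\beta\,\frac{1+(1-\beta)x^\beta}{(1+x^\beta)^2}\sim-\beta(1-\beta)x^{-\beta}.$$

\begin{thebibliography}{99}

\bibitem{ALP} Asimit, A.V., Li, D., Peng, L. (2010), Pitfalls in using Weibull tailed distributions, {\it Journal of Statistical Planning and Inference}, {\bf 140}, 2018--2024.

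\bibitem{BBW} Beirlant, J., Bouquiaux, C., Werker, B. (2006), Semiparametric lower bounds for tail index estimation, {\it Journal of Statistical Planning and Inference}, {\bf 136}, 705--729.

\bibitem{BDGM} Beirlant, J., Dierckx, G., Goegebeur, Y., Matthys, G. (1999), Tail index estimation and an exponential regression model, {\it Extremes}, {\bf 2}, 177--200.

\bibitem{BDGS} Beirlant, J., Dierckx, G., Guillou, A., St\u{a}ric\u{a}, C. (2002), On exponential representations of log-spacings of extreme order statistics, {\it Extremes}, {\bf 5}, 157--180.

\bibitem{BCM} Bhagoji, A.N., Cullina, D., Mittal, P. (2019), Lower bounds on adversarial robustness from optimal transport, {\it Advances in Neural Information Processing Systems}, {\bf 32}.

\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987), {\it Regular Variation}, Cambridge University Press.

\bibitem{DGGG} Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008), Bias-reduced estimators of the Weibull tail-coefficient, {\it Test}, {\bf 17}, 311--331; arXiv:1103.6172.

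\bibitem{DGGG2} Diebolt, J., Gardes, L., Girard, S., Guillou, A. (2008), Bias-reduced extreme quantile estimators of Weibull tail-distributions, {\it Journal of Statistical Planning and Inference}, {\bf 138}, 1389--1401; arXiv:1103.6204.

\bibitem{FM} Falk, M., Marohn, F. (1993), Von Mises conditions revisited, {\it Annals of Probability}, {\bf 21}, 1310--1328.

\bibitem{FH} Feuerverger, A., Hall, P. (1999), Estimating a tail exponent by modelling departure from a Pareto distribution, {\it Annals of Statistics}, {\bf 27}, 760--781.

\bibitem{Girard} Girard, S. (2004), A Hill type estimator of the Weibull tail-coefficient, {\it Communications in Statistics -- Theory and Methods}, {\bf 33}, 205--234.

\bibitem{HCG} Henriques-Rodrigues, L., Caeiro, F., Gomes, M.I. (2023), Improvements in the estimation of the Weibull tail coefficient -- a comparative study, arXiv:2310.01072.

\bibitem{Huber} Huber, P.J. (1965), A robust version of the probability ratio test, {\it Annals of Mathematical Statistics}, {\bf 36}, 1753--1758.

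\bibitem{Kak} Kakutani, S. (1948), On equivalence of infinite product measures, {\it Annals of Mathematics}, {\bf 49}, 214--224.

\bibitem{Reiss} Reiss, R.-D. (1989), {\it Approximate Distributions of Order Statistics}, Springer, New York.

\bibitem{Strassen} Strassen, V. (1965), The existence of probability measures with given marginals, {\it Annals of Mathematical Statistics}, {\bf 36}, 423--439.

\bibitem{Zhou} Zhou, Z. (2026), Honest confidence sets for the tail index under second-order bias of unknown exponent, arXiv:2612.08077.

\end{thebibliography}

\end{document}
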